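# Sparsification Opens a Second Stepsize Window in Asynchronous Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the asynchronous algorithm `SPY` of Grishchenko, Iutzeler, Malick and Amini, each worker sends a random fraction $p$ of its coordinates. On $\mu$-strongly convex, $L$-smooth problems with $\kappa=L/\mu$, the algorithm converges under arbitrary delays for stepsizes up to $2/(\mu+L)$, and it needs of the order of $\kappa/p$ epochs. We ask whether sending fewer coordinates permits longer steps.

With many workers and large $\kappa$, the stepsizes that withstand all delays need not form an interval. From just above $2/L$ to just below $1/\mu$, the algorithm can diverge for every $p$. At $1/\mu$ and for small $p$, it converges again under all delays, and it needs only $O(1/p)$ epochs per digit of accuracy. This second window opens at $p=e^{-\Theta(\kappa)}$, and we prove both sides of the threshold. If workers report at most $N$ times per epoch on average, $p$ of order $1/(N\kappa^2)$ and of the order of $N\kappa^2$ workers suffice.

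## 1 Introduction

**Stepsizes under sparse communications.** A master and $M$ workers jointly solve

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^M\pi_if_i(x)+r(x), \tag{1}$$

where the weights $\pi_i>0$ sum to one and only worker $i$ knows $f_i$. In `SPY` [3], a worker takes a gradient step from the last point it received and reports each coordinate of the result with probability $p$. For $\gamma\le 2/(\mu+L)$, the mean squared error contracts by $1-2\gamma p\mu L/(\mu+L)$ per epoch, whatever the delays.

Here $p$ enters the rate but not the stepsize range, so the saving on each message is spent on additional messages. The journal version [4] accordingly regards uniform sparsification as inefficient. Yet a sparse report moves the master's point very little, which suggests that it could afford a longer step. *Which stepsizes does sparsification make safe under arbitrary delays?*

**Contributions.** We answer this question for the unmodified algorithm. For fixed $\alpha\in(0,1)$, large $\kappa$, and $M\ge e^{8\kappa}$ equally weighted workers, the picture is as follows.

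| Stepsize | Behavior under arbitrary delays |
|---|---|
| $\gamma\le 2/(\mu+L)$ | converges for every $p$ [3], at best in $\Theta(\kappa/p)$ epochs per digit |
| $(2+\alpha)/L\le\gamma\le(1-e^{-\kappa/1000})/\mu$ | can diverge for every $p$ |
| $(1-e^{-8\kappa})/\mu\le\gamma\le1/\mu$ | converges in $\Theta(1/p)$ epochs per digit if $p\le e^{-8\kappa}$; can diverge if $p\ge e^{-\kappa/1000}$ |

The convergence result covers general smooth strongly convex losses and every convex regularizer. At equal $p$, it gains a factor $\kappa$ in epochs and in upward communication. The exponential conditions become polynomial when the number of reports per epoch is bounded, and the master can obtain the same effect under arbitrary delays by rationing its masks. The divergent examples are quadratic and have bounded delays.

**Outline.** Section 2 reviews earlier work. Section 3 proves convergence in the second window. Section 4 constructs the divergent examples and derives the table.

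## 2 Related literature

**On delay-independent stepsizes.** `SPY` sparsifies DAve-PG [13]. The analyses of [3, 4, 13], like the later delay-agnostic results [17, 18], rest on contraction in a maximum-type norm, an idea going back to [1]. For `SPY`, this requires the local gradient steps to be contractions, which confines $\gamma$ below $2/L$. At $\gamma=1/\mu$ these steps can expand distances by $\kappa-1$. Other treatments of unbounded delays, such as [5], let the stepsize depend on the delays or on their distribution.

**On long steps.** Stepsizes of order $1/\mu$ are used by SDCA, Finito and MISO [15, 2, 8, 14], where components are sampled at random and there is no delay. We borrow from this literature the averaging of lower models, in the form of MISO-Prox [7]. We index updates by the time they are requested, as in perturbed iterate analysis [9, 10]. The main new ingredient is estimate (8) below, in which errors do not accumulate however many updates an epoch contains.

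**On sparsification with many workers.** Independent compression errors average out across workers. In synchronous rounds, DIANA [11] and ISEGA [12] use this to reach $O(\kappa+1/p+\kappa/(pM))$ rounds per digit, so synchrony permits milder conditions on $p$ and $M$ than ours. The closest asynchronous result is [12, Appendix H], which revisits `SPY` with a different update and $\gamma\le 1/(2L(p+2/M))$. It assumes bounded delays and does not give linear convergence to the exact solution on heterogeneous data. We know of no earlier convergence result for `SPY` beyond $2/L$, and of no earlier observation that its set of safe stepsizes can be disconnected.

## 3 Convergence in the second window

### 3.1 Algorithm and notation

Write $|\cdot|$ for the Euclidean norm, $x_{[j]}$ for the $j$-th coordinate of $x$, and $T_i(x)=x-\gamma\nabla f_i(x)$. Worker $i$ holds a vector $x_i^k$, with $x_i^0$ deterministic. The master holds

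$$\bar x^k=\sum_i\pi_ix_i^k,\qquad x^k=\operatorname{prox}_{\gamma r}(\bar x^k).$$

All workers first receive $x^0$. At time $k\ge1$, one worker $i=i^k$ reports, and its vector alone changes:

$$x_i^k=x_i^{k-1}+P^k\big(T_i(x^{s})-x_i^{k-1}\big). \tag{2}$$

Here $s$ is the time of its previous report ($0$ if there is none), and $P^k$ projects onto a random set of coordinates, the *mask*. The worker then receives $x^k$.

The epochs are those of [3]: $k_0=0$, and $k_{m+1}$ is the first time by which every worker has reported an update computed from some $x^k$ with $k\ge k_m$. In particular, every worker reports in $(k_m,k_{m+1}]$. The average number of reports per worker in an epoch is at most

$$N=\sup_m\sum_{k_m<k\le k_{m+1}}\pi_{i^k}\in[1,\infty].$$

A round-robin schedule has $N\le2$.

### 3.2 Convergence analysis

**Assumption 1** (On the problem)**.** *Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $\mu>0$. The function $r$ is proper, convex and lower semicontinuous.*

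**Assumption 2** (On masks and delays)**.** *The masks are independent, and each contains any given coordinate with probability $p>0$. The schedule $(i^k)$ is any fixed sequence in which every worker appears infinitely often.*

Both uniform mask distributions of [3] are covered. Random schedules independent of the masks are covered by conditioning. Schedules that react to past masks, which the assumptions of [3] allow, are not treated here.

Let $x^\star$ solve (1). Put $x_i^\star=T_i(x^\star)$ and $\bar x^\star=\sum_i\pi_ix_i^\star$, so that $x^\star=\operatorname{prox}_{\gamma r}(\bar x^\star)$. Throughout the paper,

$$K=\gamma L,\qquad \eta=\max\{0,1-\gamma\mu\},\qquad \rho=\max_i|x_i^0-x_i^\star|.$$

**Theorem 1** (Convergence with long steps)**.** *There is a universal constant $c>0$ with the following property. Let Assumptions 1 and 2 hold, let $\gamma\ge1/L$, and suppose that*

$$\delta:=\max\{p,\ \eta,\ \max_i\pi_i\}\ \le\ c\,\max\Big\{e^{-7K},\ \frac1{NK^2}\Big\}.$$

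*Then, for all $k\ge k_m$,*

$$\mathbb E|x^k-x^\star|^2\le700\,e^{-pm/8}\rho^2 .$$

The first term of the maximum involves no information on the delays. We have not optimized the constants, and the proof works with $c=10^{-8}$.

*Proof.* We i) introduce lower models of the objective, ii) show that `SPY` tracks their minimizers, iii) show that tracking errors do not accumulate, and iv) combine these facts. Note that $K\ge1$ and $\delta K\le10^{-4}$.

**i) Lower models.** We work in the Hilbert space of square-integrable random vectors, with $\langle u,v\rangle=\mathbb E[u^\top v]$ and norm $\|\cdot\|$. On this space define

$$\begin{aligned}
g_i(v)&=\mathbb E\Big[\gamma\big(f_i(x^\star+v)-f_i(x^\star)-\nabla f_i(x^\star)^\top v\big)-\tfrac{1-2\eta}2|v|^2\Big],\\
R(v)&=\mathbb E\big[\gamma r(x^\star+v)-\gamma r(x^\star)-(\bar x^\star-x^\star)^\top v\big].
\end{aligned}$$

These functions are convex, nonnegative, and zero at $0$. Each $g_i$ is $K$-smooth and $\eta$-strongly convex. Moreover,

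$$T_i(x^\star+v)-x_i^\star=2\eta v-\nabla g_i(v),\qquad x^k-x^\star=\operatorname{prox}_R(\bar x^k-\bar x^\star).$$

Number the workers' jobs in the order in which they are issued. Job $t\le M$ belongs to worker $\iota_t=t$ and has input $w_t=x^0-x^\star$. Job $t=M+k$, for $k\ge1$, belongs to $\iota_t=i^k$ and has input $w_t=x^k-x^\star$. Let $B_t$ be the affine tangent to $g_{\iota_t}$ at $w_t$. Define affine functions

$$A_i^0(v)=-\langle x_i^0-x_i^\star,v\rangle-81\rho^2,\qquad
A_i^t=\begin{cases}(1-p)A_i^{t-1}+pB_t&\text{if }i=\iota_t,\\ A_i^{t-1}&\text{otherwise,}\end{cases}$$

and set

$$Q_t=\sum_i\pi_iA_i^t+\tfrac12\|\cdot\|^2+R,\qquad v_t=\arg\min Q_t=\operatorname{prox}_R\Big(-\sum_i\pi_i\nabla A_i^t\Big),\qquad V_t=-Q_t(v_t).$$

Since $R\ge0$, we have $V_0\le81.5\rho^2$. All these affine functions are nonpositive at $0$, so strong convexity of $Q_t$ gives

$$V_t\ge\tfrac12\|v_t\|^2+\sum_i\pi_i|A_i^t(0)|. \tag{3}$$

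The number $|B_t(0)|$ is the Bregman divergence of $g_{\iota_t}$ between $0$ and $w_t$. The standard lower bounds on this divergence give

$$\eta\|w_t\|^2\le2|B_t(0)|,\qquad \|\nabla A\|^2\le2K|A(0)| \tag{4}$$

for $A=B_t$. The second inequality also holds for $A=A_i^0$, and hence for convex combinations of these functions.

**ii) Tracking.** We show that, for every $t\ge1$,

$$\|w_t-v_t\|^2\le400\,\delta KV_{t-1},\qquad \max\{\|w_t\|^2,\|v_t\|^2\}\le4V_{t-1}. \tag{5}$$

Put $V=V_{t-1}$ and $k=\max\{t-M,0\}$. Fix a worker $i$, and let $t_1<\dots<t_n$ be the jobs it has reported by time $k$. All have index below $t$. Set

$$\omega_0=(1-p)^n,\qquad \omega_q=p(1-p)^{n-q}\ \ (1\le q\le n),\qquad \hat A_i=\omega_0A_i^0+\sum_{q\ge1}\omega_qB_{t_q}.$$

At most one job of worker $i$ with index below $t$ is unreported. Let $\hat B_i$ be its tangent, or $\hat B_i=\hat A_i$ if there is none. Then $A_i^{t-1}=(1-p)\hat A_i+p\hat B_i$, so (3) gives

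$$\sum_i\pi_i|\hat A_i(0)|\le2V,\qquad p\sum_i\pi_i|\hat B_i(0)|\le V. \tag{6}$$

Let $u_0=-\nabla A_i^0$ and $u_q=2\eta w_{t_q}-\nabla B_{t_q}$. Unrolling (2) yields

$$x_i^k-x_i^\star=\sum_{q\ge0}\omega_qu_q+\xi_i .$$

Here $\xi_i$ is a linear combination, with deterministic coefficients, of the martingale differences $(P^{k'}-pI)(T_i(x^s)-x_i^{k'-1})$ at the report times $k'$ of worker $i$. Different workers report at different times, so the $\xi_i$ are pairwise orthogonal.

As in [3], conditioning on the past at each report gives $\|x_i^k-x_i^\star\|^2=\sum_q\omega_q\|u_q\|^2$. By (4), $\|u_q\|^2\le(16\eta+4K)|B_{t_q}(0)|$ for $q\ge1$. Therefore

$$\sum_q\omega_q\|u_q\|^2\le12K|\hat A_i(0)|,\qquad\|\xi_i\|^2\le48K|\hat A_i(0)|.$$

Now write, with $\omega_q$ and $t_q$ depending on $i$,

$$\bar x^k-\bar x^\star+\sum_i\pi_i\nabla A_i^{t-1}
=\sum_i\pi_i\xi_i+2\eta\sum_i\pi_i\sum_{q\ge1}\omega_qw_{t_q}+p\sum_i\pi_i(\nabla\hat B_i-\nabla\hat A_i).$$

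By orthogonality and (6), the first term has squared norm at most $96\delta KV$. By Jensen's inequality, (4) and (6), the other two have squared norms at most $16\eta V$ and $4pKV+8p^2KV$. Since $\operatorname{prox}_R$ is nonexpansive,

$$\|x^k-x^\star-v_{t-1}\|^2\le360\,\delta KV. \tag{7}$$

As $w_t=x^k-x^\star$ and $\|v_{t-1}\|^2\le2V$, this gives $\|w_t\|\le2\sqrt V$. Finally, for $i=\iota_t$, (3) and (4) give

$$\|v_t-v_{t-1}\|\le p\pi_i\|\nabla g_i(w_t)-\nabla A_i^{t-1}\|\le\delta\big(2K+\sqrt{2K}\big)\sqrt V\le\sqrt{\delta KV}.$$

Together with (7), this proves (5).

**iii) Errors do not accumulate.** For $s\le t$, let $\lambda_i(s,t)=1-(1-p)^{n_i(s,t)}$, where $n_i(s,t)$ counts the jobs of worker $i$ with index in $(s,t]$. Take $a<b$ and numbers $\varepsilon,\Lambda,\theta$ such that, with $\Gamma=e^{2K\Lambda}$:

- $\|v_t\|\le27\rho$ for $a\le t\le b$, and $\|w_t-v_t\|\le\varepsilon$ for $a<t\le b$;
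- $\sum_i\pi_i\lambda_i(a,b)\le\Lambda$;
- $0\le\theta\le\min_i\lambda_i(a,b)$ and $3K\Gamma^2\theta\le1$.

We claim that

$$V_b\le(1-\theta/2)V_a+3K\Lambda\Gamma\varepsilon^2. \tag{8}$$

The choice $\Lambda=1$ is always allowed, however large $b-a$ is.

Let $\varphi_i^t=g_i-A_i^t$. For $u,v$ in the ball of radius $27\rho$,

$$0\le\varphi_i^t(u)\le2\varphi_i^t(v)+K\|u-v\|^2. \tag{9}$$

Indeed, every nonnegative $K$-smooth function $h$ satisfies these inequalities, because $\|\nabla h\|^2\le2Kh$. This covers $g_i$ and its differences with its tangents. The function $-A_i^0$ satisfies them because it lies between $54\rho^2$ and $108\rho^2$ on the ball. Nonnegative combinations then give (9).

For $a<j\le t\le b$, put $\nu_{j,t}=p\pi_{\iota_j}(1-\lambda_{\iota_j}(j,t))$. This is the weight of $B_j$ in $Q_t$. For $a\le s\le t$ we have $\sum_{s<j\le t}\nu_{j,t}=\sum_i\pi_i\lambda_i(s,t)\le\Lambda$, and

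$$Q_t(v_t)-Q_s(v_t)=\sum_i\pi_i\lambda_i(s,t)\varphi_i^s(v_t)-\sum_{s<j\le t}\nu_{j,t}(g_{\iota_j}-B_j)(v_t).$$

Smoothness gives $(g_{\iota_j}-B_j)(v_t)\le K\|v_t-v_j\|^2+K\varepsilon^2$. With the strong convexity of $Q_s$, we obtain

$$V_s-V_t\ge\tfrac12\|v_t-v_s\|^2+\sum_i\pi_i\lambda_i(s,t)\varphi_i^s(v_t)-K\sum_{s<j\le t}\nu_{j,t}\|v_t-v_j\|^2-K\Lambda\varepsilon^2. \tag{10}$$

Set $\sigma_i(s)=\min\{\theta,\lambda_i(a,s)\}$ and $\Omega=\max_{a\le t\le b}\|v_t-v_a\|^2$. We have $\varphi_i^s\ge(1-\lambda_i(a,s))\varphi_i^a$ and

$$\lambda_i(s,t)(1-\lambda_i(a,s))=\lambda_i(a,t)-\lambda_i(a,s)\ge\sigma_i(t)-\sigma_i(s).$$

Hence (9) gives $\lambda_i(s,t)\varphi_i^s(v_t)\ge\frac12(\sigma_i(t)-\sigma_i(s))(\varphi_i^a(v_a)-K\Omega)$. Define

$$U_s=V_s+\tfrac12\sum_i\pi_i\sigma_i(s)\varphi_i^a(v_a),\qquad\beta=K\Lambda\varepsilon^2+\tfrac12K\theta\Omega .$$

Then (10) implies, for all $a\le s\le t\le b$,

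$$\|v_t-v_s\|^2\le2(U_s-U_t+\beta)+2K\sum_{s<j\le t}\nu_{j,t}\|v_t-v_j\|^2. \tag{11}$$

We apply Gronwall's argument backwards from $t$. Fix $s\le t$, let $H=\max_{s\le j\le t}(U_j-U_t)$, and for $s\le j\le t$ put

$$Y_j=2(H+\beta)+2K\sum_{j<q\le t}\nu_{q,t}\|v_t-v_q\|^2 .$$

By (11), $\|v_t-v_j\|^2\le Y_j$. Thus $Y_{j-1}\le(1+2K\nu_{j,t})Y_j$ for $s<j\le t$, and

$$\|v_t-v_s\|^2\le Y_s\le2\Gamma(H+\beta). \tag{12}$$

We use this twice. First let $t$ maximize $U$ on $[s,b]$. Then $H=0$, and (11) and (12) give $U_t-U_s\le Y_s/2\le\Gamma\beta$. Consequently $U_t\le U_s+\Gamma\beta$ for *all* $s\le t$ in $[a,b]$.

Next take $s=a$ and any $t$. The bound just proved gives $H\le U_a-U_b+2\Gamma\beta$, so (12) yields

$$\Omega\le2\Gamma(U_a-U_b)+6\Gamma^2\beta\le2\Gamma(U_a-U_b)+6\Gamma^2K\Lambda\varepsilon^2+\Omega .$$

Therefore $U_b\le U_a+3K\Lambda\Gamma\varepsilon^2$. Now $U_a=V_a$, $\sigma_i(b)=\theta$, and

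$$\sum_i\pi_i\varphi_i^a(v_a)=\sum_i\pi_ig_i(v_a)+\tfrac12\|v_a\|^2+R(v_a)+V_a\ge V_a .$$

This proves (8).

**iv) Conclusion.** If $\delta\le ce^{-7K}$, take $\Lambda=1$ and $\tau=1/(3K\Gamma^2)$. Otherwise $\delta\le c/(NK^2)$, and we take $\Lambda=1/K$ and $\tau=1/(3K\Gamma^2N)$. In both cases $c=10^{-8}$ ensures

$$p\le\tau\le10^{-2},\qquad2400\,K^2\Lambda\Gamma\delta\le\tau/16 .$$

Let $n=\lfloor\tau/p\rfloor$ and $\theta=pn/2\in[\tau/4,\tau/2]$. Put $a_0=0$ and $a_j=M+k_{jn}$ for $j\ge1$. In a window $(a,b]=(a_j,a_{j+1}]$, every worker has at least $n$ jobs, so $\lambda_i(a,b)\ge1-e^{-pn}\ge\theta$. Also $\sum_i\pi_i\lambda_i(a,b)\le\min\{1,p(nN+1)\}\le\Lambda$.

Suppose $V_a\le V_0$. We show by induction that $V_t\le2V_a$ throughout the window. If this holds before $t$, then (3) and (5) give $\|v_s\|^2\le8V_0\le(27\rho)^2$ on $[a,t]$, and they allow $\varepsilon^2=800\delta KV_a$. Applying (8) on $(a,t]$ with $0$ in place of $\theta$ gives $V_t\le(1+\tau/16)V_a$, which completes the induction. Applying (8) on the whole window then gives

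$$V_b\le(1-\theta/4)V_a\le e^{-pn/8}V_a .$$

By induction on the windows, $V_t\le2e^{-pnj/8}V_0$ for all $t\ge a_j$.

If $k\ge k_m$ and $m\ge1$, then $M+k-1\ge a_j$ for $j=\lfloor(m-1)/n\rfloor\ge m/n-1$. For $m=0$, take $j=0$. By (5),

$$\mathbb E|x^k-x^\star|^2\le4V_{M+k-1}\le8e^{\tau/8}e^{-pm/8}V_0\le700e^{-pm/8}\rho^2.\qquad\square$$

### 3.3 Consequences

The gain of a factor $\kappa$ is real, and no stepsize $\gamma\le1/\mu$ improves the order of the new rate. To see this, take $f_i=\frac\mu2|\cdot|^2$, $r=0$, a common initial point, and the round-robin schedule. By induction, a worker that has made $q$ reports has mean equal to the initial point times a factor of at least $(1-p\gamma\mu)^q$. Since $k_m\le2mM$,

$$\mathbb E|x^{k_m}-x^\star|^2\ge(1-p\gamma\mu)^{4m}\rho^2 .$$

For large $\kappa$, classical stepsizes thus need $\Omega(\kappa/p)$ epochs per digit, against $O(1/p)$ in Theorem 1. For bounded $N$, the average upward traffic per worker and per digit falls from order $\kappa d$ to $O(d)$ coordinates.

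**Remark 1** (Rationing the masks)**.** The master can count epochs online. Suppose it answers the first report of each worker in an epoch with a random mask, and later ones with an empty mask. Delete the latter jobs from the numbering. Each worker then has exactly one job per epoch, and (7) holds at every time $k$, with $t-1$ the number of retained jobs issued earlier. The proof applies with $N=1$. For this variant at $\gamma=1/\mu$, the condition $\max\{p,\max_i\pi_i\}\le c/\kappa^2$ therefore suffices under arbitrary delays.

**Remark 2** (Identification)**.** Part ii) also gives $\mathbb E|\bar x^k-\bar x^\star|^2\le24KV_{M+k-1}$. If epoch lengths grow subexponentially, these errors are summable and $\bar x^k\to\bar x^\star$ almost surely. This is the property on which [3, Theorem 3] rests, so support identification for $\ell_1$-regularized problems carries over to the second window.

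## 4 Divergence outside the two windows

In this section $\pi_i=1/M$, $r=0$, $1/L\le\gamma\le1/\mu$, and

$$f_i(x)=\frac1{2\gamma}x^\top(I+H_i)x,\qquad-\eta I\preceq H_i\preceq(K-1)I .$$

Assumption 1 holds, $x^\star=0$, and $T_i=-H_i$. We say that `SPY` *can diverge* if some such problem, some initial vectors, and some eventually periodic schedule involving all workers in its period give

$$\limsup_k\big(\mathbb E|x^k-x^\star|^2\big)^{1/k}>1 .$$

Our examples work for all masks satisfying Assumption 2. A translation and linear terms in the $f_i$ can make all $x_i^0$ equal, as in [3].

### 4.1 Mean dynamics and products of projections

Let $x_i$ now denote the mean of worker $i$'s vector, and $z_i$ the mean of the last point it received. A report of worker $i$ acts on the state $(x_j,z_j)_{j\le M}$ by the linear map

$$\mathcal A_i:\qquad x_i\leftarrow(1-p)x_i-pH_iz_i,\quad\text{then}\quad z_i\leftarrow\bar x .$$

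Call a set $S$ of workers *admissible* if its matrices are all positive semidefinite with norm below $M$, or all have norm below $1$. Its *relaxation* $\mathcal E_S$ replaces $(x_i)_{i\in S}$ by the unique solution of $x_i=-H_i\bar x$, $i\in S$, and then sets $z_i=\bar x$ for $i\in S$.

**Lemma 2.** *If a finite product of maps $\mathcal A_i$ and admissible relaxations involves every worker and has spectral radius above $1$, then `SPY` can diverge.*

*Proof.* Let $S$ be admissible and $i\in S$. Repeated reports of worker $i$ eventually iterate an affine map with Lipschitz constant at most $1-p+p\|H_i\|/M<1$. Thus $\mathcal A_i^n\to\mathcal E_{\{i\}}$.

Cycling through the maps $\mathcal E_{\{i\}}$, $i\in S$, converges to $\mathcal E_S$. In the semidefinite case, this is block Gauss–Seidel for the positive definite quadratic $|\bar x|^2+\frac1M\sum_{i\in S}x_i^\top H_i^+x_i$ over $x_i\in\operatorname{range}H_i$. In the other case, each sweep contracts the largest error in the $x_i$ by $\max_{i\in S}\|H_i\|$. By continuity of the spectral radius, some product $\mathcal P$ of the $\mathcal A_i$ alone, involving every worker, has spectral radius above $1$.

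The states whose $\mathcal P$-orbits grow subexponentially form a proper subspace. Legal initial states are those with all $z_j=\bar x$. Apply $\mathcal A_i$ to a legal state, and subtract the legal state having the same new vectors $x_j$. The difference has all $x_j=0$, $z_i=0$, and $z_j=-\Delta$ for $j\ne i$, where $\Delta$ is the change of $\bar x$. Starting from $\bar x=0$ makes $\Delta=-px_i/M$ arbitrary. For $M\ge2$, as in all our examples, these differences span all $z$-components.

So some legal state leaves the proper subspace after at most one report. Repeating $\mathcal P$ from there gives exponential growth along a subsequence. Each $\mathbb Ex_i^k$ is a convex combination of $x_i^0$ and vectors $-H_i\mathbb Ex^s$ with $s<k$. Hence $\mathbb Ex^k$ also grows exponentially along a subsequence, and $\mathbb E|x^k|^2\ge|\mathbb Ex^k|^2$. □

Relaxations will act as orthogonal projections, and we need a product of them that moves one coordinate while losing almost no norm. The base of the construction is the stepwise charging of a capacitor [16]. Nearly lossless products of projections also appear in [6].

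Fix $n\ge0$, and let $e_0,\dots,e_n$ be coordinate vectors. We define a family of vectors $a_q$, called *rungs*:

- level $0$ has $3456$ rungs, all equal to $e_0$;
- each level $j=1,\dots,n$ has $72$ rungs, alternately $e_j-e_{j-1}$ and $e_j+e_{j-1}$.

Let $E_n$ be the space of pairs $v=(x,y)$, with $x\in\mathbb R^{n+1}$ and one real number $y_q$ per rung. Write $v_{[j]}=x_{[j]}$. For a set $S$ of rungs, let $L_S=\{v: y_q=a_q^\top x\text{ for all }q\in S\}$.

**Lemma 3.** *Let $h\in[1,2]$ and equip $E_n$ with the norm $|v|_h^2=|v|^2+(h-1)v_{[n]}^2$. There are a product $W$ of orthogonal projections onto subspaces $L_S$, involving every rung, and a vector $v$, such that*

$$(Wv-v)_{[n]}=1,\qquad|v|_h^2-|Wv|_h^2\le\varepsilon_n:=2^{-n}/576 .$$

*Proof.* For $n=0$, use each rung once. Choose the initial $y_q$ so that $y_q-x_{[0]}=(1+h)/3456$ when its turn comes. Each projection increases $x_{[0]}$ by $1/3456$ and lowers the squared norm by $h(1+h)/3456^2$. The total loss is at most $6/3456=\varepsilon_0$.

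To pass from $n$ to $n+1$, take $W',v'$ for level $n$ and weight $h'=1+h/(1+h)$. The adjoint $W'^*$ is the reversed product, and $C=W'^*W'$ satisfies $0\preceq C\preceq I$. The inequalities $(I-C^j)^2\preceq I-C^j\preceq j(I-C)$ give

$$|C^jv'-v'|_{h'}^2\le j\varepsilon_n\le\tfrac1{16}\quad(j\le36),\qquad|v'|_{h'}^2-|C^{36}v'|_{h'}^2\le72\varepsilon_n. \tag{13}$$

Index the new rungs by $q=1,\dots,72$, so that $a_q=e_{n+1}-s_qe_n$ with $s_q=(-1)^{q+1}$. On $L_{\{q\}}$, completing the square shows that the squared norm equals

$$|u|_{h'}^2+(1+h)\Big(x_{[n+1]}-\frac{s_qx_{[n]}}{1+h}\Big)^2+\sum_{q'\ne q}y_{q'}^2,$$

where $u$ is the component in $E_n$ and $q'$ runs over the new rungs. Let $S$ be a set of old rungs. Starting in $L_{\{q\}}$, projection onto $L_{S\cup\{q\}}$ therefore acts on $u$ as the $h'$-orthogonal projection onto $L_S$. It preserves the expression in parentheses and the $y_{q'}$.

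Run $72$ phases from $u=v'$. Phase $q$ applies $W'$ if $q$ is odd and $W'^*$ if $q$ is even, with rung $q$ added to every set $S$. Earlier phases do not involve $y_q$, so we can choose its initial value to make phase $q$ start in $L_{\{q\}}$.

By (13), the values of $u$ between phases are alternately within $1/4$ of $v'$ and of $W'v'$. Each phase thus increases $s_qx_{[n]}$ by at least $1/2$, and $x_{[n+1]}$ by at least $1/6$. In total, $x_{[n+1]}$ increases by at least $12$, and the squared norm drops by at most $72\varepsilon_n$. Rescaling to unit displacement leaves a loss of at most $72\varepsilon_n/144=\varepsilon_{n+1}$. □

### 4.2 The stability threshold

**Theorem 4** (Divergence)**.** *Let $1/L\le\gamma\le1/\mu$. `SPY` can diverge in each of the following cases, where $K_0$ is a universal constant.*

- *(a) $K\ge K_0$, $M\ge K$, $d\ge K$, and $\max\{p,\eta\}\ge e^{-K/500}$.*
- *(b) For some $\alpha\in(0,1)$, we have $K\ge2+\alpha$, $\gamma\mu\le\alpha^2/200$, and $M\ge20/\alpha$. Here $p$ and $d$ are arbitrary.*

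*Proof of (a).* We make the master's point oscillate almost without loss, and let one further group of workers amplify the oscillation.

**The oscillator.** Let $n$ be the largest integer for which $G=3457+72n$ satisfies $4G\le K-1$. For large $K$, we have $n\ge K/300$, and hence

$$2\varepsilon_n<e^{-K/500}/K. \tag{14}$$

Form $G$ groups of $J=\lfloor M/G\rfloor\ge4$ workers, and note that $M/J\le2G$. There is one group per rung, and a last group called the *probe*. The remaining workers have $H_i=0$ and $x_i=0$, and report once per period without effect.

The workers of rung $q$ have $H_i=(M/J)a_qa_q^\top$, of norm at most $\min\{K-1,M/2\}$. We start them at a common multiple of $a_q$ and write their total contribution to $\bar x$ as $-y_qa_q$. All vectors lie in the span of $e_0,\dots,e_n$.

Relaxing the groups in a set $S$ of rungs enforces $y_q=a_q^\top\bar x$ for $q\in S$. It preserves $\bar x+\sum_qy_qa_q$ and the other $y_q$. The displacement of $(\bar x,y)$ is therefore orthogonal to $L_S$, so the relaxation is the Euclidean projection onto $L_S$.

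Take $W,v$ from Lemma 3 with $h=1$. One period consists of $W$, a probe stage, $W^\top$, and another probe stage.

**The probe.** A probe stage will change only the coordinate $\bar x_{[n]}$ of $(\bar x,y)$. Let $X_-^t$ and $X^t$ be its values before and after stage $t$. We construct a continuous function $\Theta$ on $\{\zeta\in\mathbb R:|\zeta|\ge1\}$ with

$$\Theta\ge\tfrac12,\qquad\Theta(1)=1,\qquad1-\Theta(-1)>2\varepsilon_n, \tag{15}$$

such that the probe's equations have a solution proportional to $\zeta^t$ with $X^t=\zeta^t$ and $X_-^t=\Theta(\zeta)\zeta^t$.

*Case $p\ge e^{-K/500}$.* Give the probe workers $H_i=\frac M{4J}e_ne_n^\top$. In each stage they report once, in the order $i=1,\dots,J$. Let $c_i^t$ be the contribution of worker $i$ to $\bar x_{[n]}$, and let $X_i^t$ be the value of $\bar x_{[n]}$ just after its report. Then $X_0^t=X_-^t$, $X_J^t=X^t$, and

$$c_i^t=(1-p)c_i^{t-1}-\frac p{4J}X_i^{t-1},\qquad X_i^t=X_{i-1}^t+c_i^t-c_i^{t-1}.$$

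Substituting multiples of $\zeta^t$ gives

$$\Theta(\zeta)=\Big(1+\frac{\chi(\zeta)}{4J}\Big)^J,\qquad\chi(\zeta)=\frac{p(\zeta-1)}{\zeta(\zeta-1+p)}.$$

Here $\chi\ge-2$, $\chi(1)=0$ and $\chi(-1)\le-p$. Thus $\Theta\ge1/2$ and $1-\Theta(-1)\ge1-e^{-p/4}\ge p/8$. Now (14) gives (15).

*Case $\eta\ge e^{-K/500}$.* Give the probe workers $H_i=-\eta e_ne_n^\top$, and let a stage be the relaxation of the probe. Its contribution after stage $t$ is $(\eta J/M)X^t$. Hence

$$\Theta(\zeta)=1-\frac{\eta J}M\Big(1-\frac1\zeta\Big).$$

Since $1/K\le J/M\le1/4$, (15) again follows from (14).

**A growing orbit.** For $\lambda\ge1$, consider the quadratic form on $E_n\times E_n$

$$\Phi_\lambda(u,u')=|u|^2+|u'|^2-\frac2\lambda u'^\top Wu+2(\Theta(\lambda)-1)b_+^2+2(\Theta(-\lambda)-1)b_-^2,$$

where $b_\pm=(u\pm u')_{[n]}/2$. By Lemma 3 and (15),

$$\Phi_1(v,Wv)\le\varepsilon_n-\tfrac12(1-\Theta(-1))<0 .$$

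On the other hand, $\|W\|\le1$ and $\Theta\ge1/2$ give $\Phi_\lambda\ge(\frac12-\frac1\lambda)(|u|^2+|u'|^2)$. The smallest eigenvalue of $\Phi_\lambda$ therefore vanishes at some $\lambda\in(1,2]$. A nonzero vector $(u,u')$ in the kernel satisfies

$$\begin{aligned}
\lambda^{-1}W^\top u'&=u+\big[(\Theta(\lambda)-1)b_++(\Theta(-\lambda)-1)b_-\big]e_n,\\
\lambda^{-1}Wu&=u'+\big[(\Theta(\lambda)-1)b_+-(\Theta(-\lambda)-1)b_-\big]e_n.
\end{aligned}$$

Set $v^t=\lambda^tu$ for even $t$ and $v^t=\lambda^tu'$ for odd $t$, so that $v^t_{[n]}=b_+\lambda^t+b_-(-\lambda)^t$. The input of stage $t$ is $Wv^{t-1}$ for odd $t$ and $W^\top v^{t-1}$ for even $t$. By the two equations, this input differs from $v^t$ only in coordinate $[n]$, where it equals

$$\Theta(\lambda)b_+\lambda^t+\Theta(-\lambda)b_-(-\lambda)^t .$$

Superposing the probe solutions for $\zeta=\pm\lambda$ thus satisfies all the update equations.

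It remains to check that the $x$-component of $v^t$ is the sum of the workers' contributions. The difference between the two is preserved by the update equations, and it is multiplied by $\lambda^2>1$ in each period. It is therefore zero. We have found an exponentially growing orbit of the period map, and Lemma 2 applies.

*Proof of (b).* Give a fraction $u\in[\alpha/20,\alpha/10]$ of the workers $H_i=(1+\alpha)I$, and give the others $H_i=-\eta I$. Let $c_1,c_2$ be the contributions of these two groups to $\bar x$. Put $a=(1-u)\eta$ and $b=u(1+\alpha)$.

Relaxing the second group sets $c_2=ac_1/(1-a)$. Relaxing the first then sets $c_1=-bc_2/(1+b)$. Since $1-a\le u+\gamma\mu\le u(1+\alpha/10)$, one period multiplies $|c_1|$ by

$$\frac{ab}{(1-a)(1+b)}\ge\frac{(1-0.11\alpha)(1+\alpha)}{(1+\alpha/10)(1+\alpha/5)}\ge\frac{1+0.78\alpha}{1+0.32\alpha}>1 .$$

Lemma 2 applies again. □

Given $\mu,L,p$ and $M$ equally weighted workers, call $\gamma$ *delay-proof* if `SPY` converges in mean square in every dimension and from every initialization, whenever Assumptions 1 and 2 hold. Every $\gamma\le2/(\mu+L)$ is delay-proof [3, Theorem 1].

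**Corollary 5** (The second window)**.** *Fix $\alpha\in(0,1)$. Let $\kappa$ be large enough, $M\ge e^{8\kappa}$, and $(2+\alpha)/L\le\gamma\le1/\mu$. Then:*

- *$\gamma$ is delay-proof if $\max\{p,1-\gamma\mu\}\le e^{-8\kappa}$;*
- *$\gamma$ is not delay-proof if $\max\{p,1-\gamma\mu\}\ge e^{-\kappa/1000}$.*

*Proof.* The first claim follows from Theorem 1, since $K\le\kappa$ and $e^{-8\kappa}\le ce^{-7\kappa}$ for large $\kappa$.

For the second, use Theorem 4(b) if $\gamma\mu\le\alpha^2/200$. If $\alpha^2/200<\gamma\mu\le1/2$, then $K\ge\alpha^2\kappa/200$ is large and $\eta\ge1/2$, so Theorem 4(a) applies. If $\gamma\mu>1/2$, then $K\ge\kappa/2$ and $e^{-\kappa/1000}\ge e^{-K/500}$, so it applies again. □

## 5 Conclusion

Sparsification changes which stepsizes `SPY` can use. On ill-conditioned problems it barely extends the classical interval, but with enough workers it creates a separate window at $1/\mu$, where the rate per epoch does not depend on the condition number. Under unrestricted delays, both the admissible density $p$ and the admissible gap $1-\gamma\mu$ are $e^{-\Theta(\kappa)}$.

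We have not determined the constant in this exponent. We also do not know whether exponentially many workers are necessary under unrestricted delays, or whether the sufficient condition $1/(N\kappa^2)$ has the best order.

## References

[1] D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra and its Applications*, 2:199–222, 1969.

[2] A. Defazio, T. Caetano, and J. Domke. Finito: A faster, permutable incremental gradient method for big data problems. In *ICML*, 2014.

[3] D. Grishchenko, F. Iutzeler, J. Malick, and M.-R. Amini. Asynchronous distributed learning with sparse communications and identification. *arXiv:1812.03871v1*, 2018.

[4] D. Grishchenko, F. Iutzeler, J. Malick, and M.-R. Amini. Distributed learning with sparse communications by identification. *SIAM Journal on Mathematics of Data Science*, 3(2), 2021.

[5] R. Hannah and W. Yin. On unbounded delays in asynchronous parallel fixed-point algorithms. *arXiv:1609.04746*, 2016.

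[6] E. Kopecká and A. Paszkiewicz. Strange products of projections. *Israel Journal of Mathematics*, 219, 2017.

[7] H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. In *NeurIPS*, 2015.

[8] J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM Journal on Optimization*, 25(2), 2015.

[9] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 27(4), 2017.

[10] K. Mishchenko, F. Bach, M. Even, and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. In *NeurIPS*, 2022.

[11] K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik. Distributed learning with compressed gradient differences. *arXiv:1901.09269*, 2019.

[12] K. Mishchenko, F. Hanzely, and P. Richtárik. 99% of distributed optimization is a waste of time: The issue and how to fix it. *arXiv:1901.09437*, 2019.

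[13] K. Mishchenko, F. Iutzeler, and J. Malick. A distributed flexible delay-tolerant proximal gradient algorithm. *arXiv:1806.09429*, 2018.

[14] X. Qian, A. Sailanbayev, K. Mishchenko, and P. Richtárik. MISO is making a comeback with better proofs and rates. *arXiv:1906.01474*, 2019.

[15] S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *Journal of Machine Learning Research*, 14:567–599, 2013.

[16] L. Svensson and J. G. Koller. Driving a capacitive load without dissipating $fCV^2$. In *IEEE Symposium on Low Power Electronics*, 1994.

[17] X. Wu, C. Liu, S. Magnússon, and M. Johansson. Delay-agnostic asynchronous coordinate update algorithm. *arXiv:2305.08535*, 2023.

[18] X. Wu, C. Liu, S. Magnússon, and M. Johansson. Asynchronous distributed optimization with delay-free parameters. *arXiv:2312.06508*, 2023.
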